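# A Counting Proof of Fixed Point Stabilization by Multi-Objective Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-objective model predictive control (MOMPC), the objective that makes progress may change from one sampling instant to the next. Herrmann-Wicklmayr and Flaßkamp showed that the nominal closed loop is nevertheless asymptotically stable, provided that no objective increases and the selected solution is never strictly dominated by the standard candidate. Their setting has positive definite stage costs, Lyapunov terminal costs with a common terminal controller, compact feasible sets, and continuous costs. Their proof treats stability and attractivity by two separate arguments. This note derives both from one count, under the same assumptions. The objectives are rounded down in a suitable unit and multiplied. The resulting integer bounds the number of instants spent outside a given ball around the fixed point. It is always finite, which gives attractivity, and it is zero for nearby initial states, which gives stability.

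**Keywords:** multi-objective model predictive control, fixed point stabilization, descent condition, ranking function

## 1 Introduction

A model predictive controller with a single objective comes with a natural Lyapunov function, namely its optimal cost [5]. With several objectives, the controller returns a cost vector, and a decision-making (DM) rule determines which trade-off is realized. Stability then depends on how much freedom this rule is given.

Existing schemes differ in how they restrict this freedom. Grüne and Stieler [2] require the selected solution to be at least as good as a shifted candidate in every objective. Eichfelder, Grüne, Krügel, and Schießl [3] impose this comparison on one fixed objective, under a dissipativity assumption. Niepötter, Grimm, and Cunis [4] switch between several controllers and constrain the switching signal. In the scheme of Herrmann-Wicklmayr and Flaßkamp [1], no objective may increase, but the candidate has to be matched in only one objective, which may be a different one at each step. Their stability theorem [1, Theorem 1] is the subject of this note, and their proof appears to be the only one available. It establishes stability by following a single objective, and attractivity by summing a decrease inequality for the sum of all objectives.

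The contribution of this note is a proof of the same theorem in which one integer does both jobs. Under the assumptions of [1], which are restated in Section 3, it proceeds as follows:

1. *Counting:* Let $a>0$ be a lower bound for all stage costs outside the $\varepsilon$-ball around the fixed point, and let $J_i^\star(k)$ be the $i$-th objective value at time $k$. The integer $\prod_i\lfloor J_i^\star(k)/a\rfloor$ never increases, and it drops after every instant spent outside the ball.
2. *Asymptotic stability:* The initial value of this integer thus bounds the number of such instants. It is finite for every feasible initial state, and one of its factors is zero for initial states close to the fixed point.

The ingredients have well-known precedents. The candidate solutions are standard [2, 5]. Counting the instants spent away from an equilibrium is familiar from turnpike theory [6], and termination proofs by a decreasing quantity are classical [7]. Objective vectors are rounded to a grid in Pareto archiving [8], and volumes in the objective space are used to bound iteration numbers in [9]. The step taken here is to use the rounded product, so that the same count also yields Lyapunov stability.

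Section 2 sets up the control scheme. Section 3 states and proves the theorem and compares the proof with that of [1]. Section 4 gives a small example, and Section 5 concludes.

**Notation.** Inequalities between vectors hold in each component, and $\mathbf 1$ is the vector of ones. The class $\mathcal K$ consists of the continuous, strictly increasing functions $\alpha:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $\alpha(0)=0$. Subscripts, as in $z_j$, refer to prediction steps, and arguments, as in $z(k)$, to closed-loop time.

## 2 Multi-Objective Model Predictive Control

### 2.1 Problem Statement

Consider the system $z^+=f(z,v)$ with state constraint set $\mathbf Z\subseteq\mathbb R^{n_z}$, input constraint set $\mathbf V\subseteq\mathbb R^{n_v}$, and terminal set $\mathbf Z_0\subseteq\mathbf Z$. The stage costs and terminal costs of the $n_J$ objectives are collected in the vectors $\ell=(\ell_1,\dots,\ell_{n_J})$ and $F=(F_1,\dots,F_{n_J})$.

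**Definition 1** (Plans, strict dominance). A *plan* of length $L\ge0$ from $z$ is a tuple $x=(z_0,\dots,z_L;v_0,\dots,v_{L-1})$ with $z_0=z$, $z_L\in\mathbf Z_0$, and
$$
(z_j,v_j)\in\mathbf Z\times\mathbf V,\qquad z_{j+1}=f(z_j,v_j)\qquad\text{for }0\le j<L .
$$
Its cost vector is
$$
\mathcal J(x)=\big(J_1(x),\dots,J_{n_J}(x)\big):=\sum_{j=0}^{L-1}\ell(z_j,v_j)+F(z_L).
$$
A plan $x$ is *strictly dominated* by a plan $y$ if $J_i(y)<J_i(x)$ for every $i$.

For a fixed horizon $N$, the set of plans of length $N$ from $z$ is denoted by $\mathbf X(z)$. The feasible initial states form the set $\mathbf Z_{\mathrm{FI}}:=\{z\in\mathbf Z\mid\mathbf X(z)\neq\emptyset\}$.

### 2.2 Closed-Loop Algorithm

**Algorithm 1** (MOMPC with a descent condition). Let $z(0)\in\mathbf Z_{\mathrm{FI}}$.

0. Set $k=0$. Let the bound $B(0)$ be either a) infinite in each component, or b) the componentwise maximum of the cost vectors of $n_J$ plans in $\mathbf X(z(0))$.
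1. Minimize each objective $J_i$ over the admissible set $\mathbf A(k):=\{x\in\mathbf X(z(k))\mid\mathcal J(x)\le B(k)\}$.
2. Using these individual minima and a preference vector $\beta(k)$, select a plan $x(k)\in\mathbf A(k)$. Denote its first input by $v(k)$ and its cost vector by $\mathcal J^\star(k)=(J_1^\star(k),\dots,J_{n_J}^\star(k))$.
3. Set $z(k+1)=f(z(k),v(k))$ and $B(k+1)=\mathcal J^\star(k)$. Increase $k$ by one and return to step 1.

This is [1, Algorithm 1] without its termination test and with two choices left open. In [1], the plans in b) minimize regularized weighted sums, and step 2 solves a weighted-sum or a Pascoletti–Serafini problem. Here, any plans and any DM rule are allowed. Step 3 enforces the *descent condition*
$$
\mathcal J^\star(k+1)\le\mathcal J^\star(k).\tag{1}
$$

## 3 Stability of the MOMPC Scheme

The two standing assumptions are those of [1], where they are adapted from [2].

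**Assumption 1** (Stage costs). There is a pair $(z_*,v_*)\in\mathbf Z\times\mathbf V$ with $f(z_*,v_*)=z_*$. For each $i$, there is $\alpha_{\ell,i}\in\mathcal K$ with $\ell_i(z,v)\ge\alpha_{\ell,i}(\|z-z_*\|)$ on $\mathbf Z\times\mathbf V$.

**Assumption 2** (Terminal ingredients). The point $z_*$ lies in the interior of $\mathbf Z_0$. There are $\alpha_F\in\mathcal K$ and $\kappa:\mathbf Z_0\to\mathbf V$ such that every $z\in\mathbf Z_0$ satisfies $f(z,\kappa(z))\in\mathbf Z_0$ and
$$
\mathbf 0\le F(z)\le\alpha_F(\|z-z_*\|)\,\mathbf 1,\qquad \ell(z,\kappa(z))+F\big(f(z,\kappa(z))\big)\le F(z).
$$

In particular, all cost vectors are nonnegative.

**Definition 2** (Candidates). A plan ending at $z$ is *extended* by appending the input $\kappa(z)$ and the state $f(z,\kappa(z))$. The candidate $c(k+1)$ arises from $x(k)$ by deleting the first state and input and extending once. If $z(0)\in\mathbf Z_0$, the candidate $c(0)$ arises from the plan of length zero at $z(0)$ by extending $N$ times.

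Thus, $c(k+1)$ is the usual shifted solution, and $c(0)$ is the solution generated by $\kappa$.

**Theorem 1** (Stabilizing scheme, cf. [1, Theorem 1]). *Suppose that*

- *i) $N\ge1$;*
- *ii) Assumptions 1 and 2 hold;*
- *iii) $\mathbf X(z)$ is compact for each $z\in\mathbf Z_{\mathrm{FI}}$, and $\ell$ and $F$ are continuous;*
- *iv) whenever step 2 is reached, it returns a plan $x(k)$, and this plan is not strictly dominated by $c(k)$ if $k\ge1$ or $z(0)\in\mathbf Z_0$.*

*Then, for both choices of $B(0)$, any preference vectors, and every $z(0)\in\mathbf Z_{\mathrm{FI}}$, the closed loop is defined for all $k\in\mathbb N_0$. For each $\varepsilon>0$ and $a:=\min_i\alpha_{\ell,i}(\varepsilon)$, it satisfies*
$$
\#\big\{k\in\mathbb N_0\ \big|\ \|z(k)-z_*\|\ge\varepsilon\big\}\ \le\ \prod_{i=1}^{n_J}\left\lfloor\frac{J_i^\star(0)}{a}\right\rfloor.\tag{2}
$$
*Moreover, $z_*$ is asymptotically stable: $z(k)\to z_*$, and for each $\varepsilon>0$ there is $\rho>0$ such that $\|z(0)-z_*\|<\rho$ implies $\|z(k)-z_*\|<\varepsilon$ for all $k\in\mathbb N_0$.*

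*Proof.* **Feasibility:** By Assumption 2, extending a plan that ends at $z$ gives a plan and changes the cost by $\ell(z,\kappa(z))+F(f(z,\kappa(z)))-F(z)\le\mathbf 0$. Hence, the candidates are plans of length $N$, and
$$
\mathbf 0\le\mathcal J(c(k+1))\le\mathcal J^\star(k)-\ell(z(k),v(k)),\qquad\mathcal J(c(0))\le F(z(0)).\tag{3}
$$
Since $\ell\ge\mathbf 0$, this gives $c(k+1)\in\mathbf A(k+1)$, and $\mathbf A(0)\ne\emptyset$ by the choice of $B(0)$. These sets are compact by iii), so each objective, and each weighted sum of objectives, attains its minimum on them. Together with iv), the algorithm therefore runs for all $k$.

**Counting:** Fix $\varepsilon>0$, so that $a>0$, and consider
$$
P(k):=\prod_{i=1}^{n_J}\big\lfloor J_i^\star(k)/a\big\rfloor\in\mathbb N_0 .
$$
By (1), no factor ever increases. Suppose that $\|z(k)-z_*\|\ge\varepsilon$. Then Assumption 1 and (3) give
$$
\mathbf 0\le\mathcal J(c(k+1))\le\mathcal J^\star(k)-a\mathbf 1 .
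$$
Thus, all factors of $P(k)$ are positive, and by iv) at least one of them drops at time $k+1$. Hence, $P(k+1)<P(k)$. This can happen at most $P(0)$ times, which is (2).

**Asymptotic stability:** The bound (2) is finite for every $\varepsilon$, so $z(k)\to z_*$. Now choose $\rho>0$ such that $\alpha_F(\rho)<a$ and the $\rho$-ball around $z_*$ lies in $\mathbf Z_0$. If $\|z(0)-z_*\|<\rho$, then $c(0)\in\mathbf X(z(0))$, and iv) and (3) give $J_i^\star(0)\le F_i(z(0))<a$ for some $i$. The bound (2) is then zero. $\square$

**Remark 1** (Relation to [1]). The feasibility step is the customary one and is also the starting point of [1], except that one extension rule here handles both candidates. After that, [1] gives two arguments.

- For stability, an objective that is small at time $0$ is enclosed between two comparison functions along the whole trajectory.
- For attractivity, a decrease inequality for the sum of all objectives is derived by splitting off a time-dependent index. This inequality is summed over time, and convergence of the state is recovered from convergence of the resulting series.

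Above, both arguments are replaced by the observation that $P$ drops after each instant outside the ball. No series is needed, and the functions $\alpha_{\ell,i}$ enter the count only through the number $a$. As in [1], condition iv) is used both for $c(k+1)$ and for $c(0)$. The hypotheses are those of [1], except that $N=1$ is also allowed.

**Remark 2** (Role of the rounded product). The integer $P(k)$ is the number of cubes of side $a$ in the grid $a\mathbb Z^{n_J}$ that lie in the box $[\mathbf 0,\mathcal J^\star(k)]$. A box with one side shorter than $a$ contains no such cube, however long its other sides are. This matches condition iv), which controls only one objective at time $0$. The bound (2) is not claimed to be sharp. The summed inequality in [1] implies the bound $\sum_iJ_i^\star(0)/a$, which is better for $n_J\ge2$ when all costs are large. That bound, however, need not be small near $z_*$, as the next section shows.

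## 4 Illustrative Example

Let $f(z,v)=z/2$, $\mathbf Z=\mathbf Z_0=\mathbb R$, $\mathbf V=[0,1]$, $N=2$, and
$$
\ell(z,v)=\big(|z|,\ |z|+v\big),\qquad F(z)=\big(2|z|,\ 2|z|\big),\qquad\kappa\equiv0 .
$$
Conditions i)–iii) hold with $z_*=0$, $\alpha_{\ell,i}(r)=r$, and $\alpha_F(r)=2r$. A plan in $\mathbf X(z)$ has the cost vector $(2|z|,\ 2|z|+v_0+v_1)$.

Take choice a) and always select $v_0=v_1=1$. This selection satisfies (1). It also satisfies iv), because it ties with the candidate in the first objective. The sum of the objectives at time $0$ is $4|z(0)|+2$, which does not tend to zero with $z(0)$. The hypotheses of Theorem 1 therefore provide no class-$\mathcal K$ upper bound for the sum, so the stability argument of [1] cannot be replaced by such a bound. In contrast,
$$
P(0)=\left\lfloor\frac{2|z(0)|}{\varepsilon}\right\rfloor\left\lfloor\frac{2|z(0)|+2}{\varepsilon}\right\rfloor
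$$
vanishes as soon as $|z(0)|<\varepsilon/2$.

## 5 Conclusion

The stability theorem of [1] was proven under its original assumptions by counting the instants that the closed loop spends outside a ball around the fixed point. The product of the rounded initial objective values bounds this count. Attractivity follows because the product is finite, and stability because it vanishes near the fixed point. The DM rule enters only through the descent condition and the comparison with the candidate.
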